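# The Matrix Hoeffding Inequality Fails for Tensors of Every Order $k\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-sampled tensor methods rely on a Hoeffding inequality whose prefactor is exponential in the dimension $d$, whereas the prefactor for matrices is linear. We prove that no polynomial prefactor is possible at any fixed order $k\ge3$, even for i.i.d. symmetric tensors. For large $d$ the prefactor must be at least $\exp(c(\log d)^\alpha)$ with $\alpha>1$. One can take $\alpha=1.003$ for $k=3$, $\alpha=1.29$ for $k\ge4$, and any $\alpha<\log_2 3$ for large enough $k$. The type-2 constant of the tensor spectral norm is therefore at least $c(\log d)^{\alpha/2}$, which exceeds the matrix value $\sqrt{\log d}$. We deduce that, at fixed small accuracy, every algorithm needs $\Omega((\log d)^{1.003})$ components of a smooth finite sum to find a third-order critical point in the worst case. For second-order critical points, $O(\log d)$ components are known to suffice. Whether a polylogarithmic upper bound holds for tensors remains open.

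## 1 Introduction

Let
$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$
be a smooth and possibly non-convex finite sum. A sub-sampled method replaces each derivative of $f$ by an average over a random batch. The batch must be large enough to make the error small in spectral norm.

Hessians are handled by matrix concentration. If $Y_1,\dots,Y_b$ are i.i.d. centered symmetric matrices of norm at most one, then
$$P\Big(\Big\|\frac1b\sum_{l=1}^bY_l\Big\|\ge\tau\Big)\le F(d)\,e^{-a b\tau^2} \tag{2}$$
with $F(d)=2d$ and $a=1/8$ (Tropp, 2012). A batch of size $O(\tau^{-2}\log d)$ is therefore enough.

Lucchi and Kohler (2019) introduced a sub-sampled method that also uses third derivatives. For its analysis they proved (2) for tensors of order $k$, with $F(d)=2k_0^{kd}$ and $k_0=2k/\log(3/2)$. The resulting batch size is linear in $d$. Their proof uses a covering argument, and such arguments also give an exponential prefactor for matrices. This raises the question of whether tensors really concentrate worse than matrices, or whether a better proof would recover the matrix rate.

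We show that they concentrate worse. Define
$$\alpha_3=\frac{\log43}{\log42.5}>1.003,\qquad \alpha_k=\frac{\log3}{\log\big(2+\frac1{k-1}\big)}\quad(k\ge4\text{ even}),\qquad \alpha_k=\alpha_{k-1}\quad(k\ge5\text{ odd}).$$
Thus $\alpha_4>1.29$ and $\alpha_k\to\log_23$. For fixed $k\ge3$, fixed $1<\alpha<\alpha_k$ and large $d$, we prove the following.

- There is a centered population of symmetric tensors of norm at most one whose batch mean has expected norm at least $c\min\{1,\sqrt{(\log d)^\alpha/b}\}$, for every batch size $b$ (Theorem 8).
- Any inequality of the form (2), with $a>0$ independent of $d$, must have $F(d)\ge\exp(c(\log d)^\alpha)$ (Corollary 9).
- For $k=3$, changing the estimator or the algorithm does not remove the obstacle. Finding a third-order critical point with tolerances $(\epsilon^3,\epsilon^2,\epsilon)$ and curvature threshold $\epsilon^2$, for $\epsilon\le1/200$, requires reading $c(\log d)^\alpha/\epsilon^2$ components in the worst case (Theorem 10).

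The proof stores $n$ bits in a unit vector so that each bit can be read by a tensor of norm one. Tensor products of such vectors store more bits, but they increase $n$ and $\log d$ by the same factor. We show that at order three and higher, the product can be projected to a polynomially smaller dimension while the bits remain readable. Alternating products and projections makes $n$ grow faster than $\log d$. The gain in each round is only a constant factor, so the norm estimates must have leading constant one.

## 2 Related work

**Sub-sampled methods.** At fixed accuracy and smoothness, sub-sampled cubic regularization reaches second-order critical points after reading $O(\log d)$ components (Kohler and Lucchi, 2017; Tripuraneni et al., 2018). Anandkumar and Ge (2016) studied third-order criticality with exact derivatives. The inequality of Lucchi and Kohler (2019) was later used for convex tensor methods by Agafonov et al. (2020). Wu et al. (2026) determined the complexity of finding first-order critical points of finite sums with higher-order oracles. Their upper bound uses no tensor concentration.

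**Tensor concentration.** The covering argument behind the tensor version of (2) follows Tomioka and Suzuki (2014). The best possible dependence on $d$ is governed by the type-2 constant $\mathcal C_k(d)$. This is the least number such that
$$\mathbb E\Big\|\sum_i s_iT_i\Big\|^2\le\mathcal C_k(d)^2\sum_i\|T_i\|^2$$
for all order-$k$ tensors $T_i$ on $\mathbb R^d$ and independent uniform signs $s_i$. Bandeira et al. (2024) proved $\mathcal C_k(d)\lesssim d^{1/2-1/(2k)}\log d$ and suggested that the true polynomial exponent is zero. Sharp estimates are available for models with independent entries (Lucca and Pesenti, 2026; Dai and Wang, 2026). To our knowledge, the best previous lower bound at fixed order was the bound $c\sqrt{\log d}$ inherited from matrices.

**Codes and tensor norms.** Briët, Naor and Regev (2012) used locally decodable codes to show that certain projective tensor products have no finite cotype. A recent preprint (arXiv:2612.23743) proves this for three Hilbert spaces. Failure of finite cotype does not by itself give a growth rate in $d$. Our codes are multilinear analogues of quantum random access codes, which hold only $O(\log d)$ bits (Nayak, 1999).

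**Origin of the tools.** Our encoder is a tree of tensor products and random projections, as in the sketch of Ahle et al. (2020). The contribution here is the construction of bounded decoders for it. Lemma 6 adapts the random-partition method of decoupling (de la Peña and Giné, 1999). Lemma 3 is a rectangular variant of estimates of Haagerup and Thorbjørnsen (1999) and Pisier (2014). Lemma 4 is an elementary form of the duality between intersections and sums of row and column spaces (Haagerup and Pisier, 1993). We prove all three lemmas below.

## 3 Formulation

### 3.1 Notation & assumptions

We write $|\cdot|$ for Euclidean and Frobenius norms. Constants $c,C>0$ may depend on the order $k$ and on the fixed exponents $\alpha$ and $\kappa$.

A tensor with $r$ *legs* is a multilinear form on Euclidean spaces $E_1,\dots,E_r$. Let $\mathcal P$ be a partition of the legs into blocks, where empty blocks are allowed. We define $\|T\|_{\mathcal P}$ as the supremum of $|T|$ when each block $B$ receives one unit vector of $\bigotimes_{a\in B}E_a$. The partition into singletons gives the spectral norm $\|T\|$. We write $T[x]^r=T(x,\dots,x)$. For symmetric $T$, one has $\|T\|=\max_{|x|=1}|T[x]^r|$ (Banach, 1938).

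A *link* of dimension $m$ is the two-leg tensor $\langle\cdot,\cdot\rangle$ on $\mathbb R^m$.

**Lemma 1.**

(a) *Tensoring with a link does not increase a partition norm if the two ends are added to different blocks. If they are added to the same block, the norm grows by a factor of at most $\sqrt m$.*

(b) *Moving a leg of dimension $m$ to another block increases a partition norm by a factor of at most $\sqrt m$.*

*Proof.* Let the original norm be one. In (a), expand the unit arguments $X,Y$ of the affected blocks along the link. The value is at most $\sum_j|X_j||Y_j|\le1$ in the first case and $\sum_j|X_{jj}|\le\sqrt m$ in the second. In (b), write the argument of the receiving block as $\sum_je_j\otimes Y_j$. The value is $\sum_jT(e_j\otimes X,Y_j,\dots)\le\sum_j|Y_j|\le\sqrt m$. ∎

**Criticality.** We use the measures of Lucchi and Kohler (2019):
$$\chi_1(x)=|\nabla f(x)|,\qquad\chi_2(x)=\max\{0,-\lambda_{\min}(\nabla^2f(x))\},$$
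$$\chi_3(x)=\max\big\{|\nabla^3f(x)[y]^3|:\ |y|=1,\ |\nabla^2f(x)[y]^2|\le\zeta\big\},$$
where an empty maximum is zero. We call $x$ *third-order $\epsilon$-critical* if $\chi_1\le\epsilon^3$, $\chi_2\le\epsilon^2$ and $\chi_3\le\epsilon$, with threshold $\zeta=\epsilon^2$. The three tolerances are coupled as in their analysis.

### 3.2 Tensor codes

Odd orders $k\ge5$ will be reduced to order $k-1$. For the other orders we use the following parameters.

| order | legs $r$ | partition $\mathcal P_0$ | copies $K$ | exponent $\kappa_k$ |
|---|---|---|---|---|
| $k=3$ | $6$ | $\{1,2\},\{3,4\},\{5,6\}$ | $43$ | $42.5$ |
| even $k\ge4$ | $k$ | singletons | $3$ | $2+\frac1{k-1}$ |

In both cases $\|\cdot\|_{\mathcal P_0}$ is the spectral norm of a tensor of order $k$, and $\alpha_k=\log K/\log\kappa_k$.

An *$(n,m)$-code* consists of unit vectors $x_s\in\mathbb R^m$, indexed by $s\in\{\pm1\}^n$, and *decoders* $T_1,\dots,T_n$. Each decoder is an $r$-leg tensor on $\mathbb R^m$ with $\|T_i\|_{\mathcal P_0}\le1$. The *bias* of the code is
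$$\frac1n\sum_{i=1}^n\mathbb E_s\big[s_i\,T_i[x_s]^r\big],$$
where $s$ is uniform. Let $\gamma(n,m)$ be the largest possible bias. For $m\ge2$ we have $\gamma(1,m)=1$, by taking $x_+=e_1$, $x_-=e_2$ and $T_1=e_1^{\otimes r}-e_2^{\otimes r}$.

### 3.3 Construction

**Product.** Given an $(n,m)$-code, encode $s=(s^1,\dots,s^K)\in\{\pm1\}^{Kn}$ by
$$\hat x_s=x_{s^1}\otimes\dots\otimes x_{s^K}\in\mathbb R^{m^K}.$$
To read bit $i$ of $s^j$, reorder the factors in every leg so that factor $j$ comes first. Apply $T=T_i$ to the first factors, and join the remaining factors by links as follows.

- For even $k$, a leg is $\mathbb R^m\otimes\mathbb R^m\otimes\mathbb R^m$. Link the second factors along $\{1,2\},\{3,4\},\dots,\{k-1,k\}$. Link the third factors along $\{2,3\},\{4,5\},\dots,\{k,1\}$.
- For $k=3$, view a leg as $\mathbb R^m\otimes\mathbb R^m\otimes\mathbb R^M$ with $M=m^{41}$. Link the second factors along the *diagonals* $\{1,4\},\{2,5\},\{3,6\}$. Link the third factors along the *sides* $\{2,3\},\{4,5\},\{6,1\}$.

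Call the resulting tensor $\hat T$. By Lemma 1(a), $\|\hat T\|_{\mathcal P_0}\le1$. Every link evaluates to one on $\hat x_s$, so the product code has the same bias as the original code.

**Projection.** Let $G_1,\dots,G_r$ be independent $D\times m^K$ matrices with i.i.d. $\mathcal N(0,1/D)$ entries. Define an $r$-leg tensor on $\mathbb R^D$ by
$$\hat T^G(y_1,\dots,y_r)=\hat T(G_1^\top y_1,\dots,G_r^\top y_r).$$
Its law does not depend on the reordering of factors, which is an orthogonal map.

## 4 Bounding the projected decoders

This section proves the central estimate.

**Proposition 2.** *Let $k=3$ or let $k\ge4$ be even, and fix $\kappa_k<\kappa<K$. There is $\eta_0>0$ such that for all large $m$, for $D=\lceil m^\kappa\rceil$, and for every $T$ with $\|T\|_{\mathcal P_0}\le1$,*
$$\big(\mathbb E\|\hat T^G\|_{\mathcal P_0}^m\big)^{1/m}\le1+m^{-\eta_0}.$$

**Auxiliary results.** We use four known inequalities. Below, $g,g_1,g_2,\dots$ are independent standard Gaussian vectors.

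*Gaussian concentration.* If $h$ is $\Lambda$-Lipschitz, then $P(h(g)\ge\mathbb Eh(g)+u)\le e^{-u^2/(2\Lambda^2)}$ for $u\ge0$. Also, $\|h(g)-\mathbb Eh(g)\|_{L_p}\le C\Lambda\sqrt p$ for $p\ge1$.

*The Chevet–Gordon inequality* (Gordon, 1985). If $G$ has $D$ rows and i.i.d. $\mathcal N(0,1/D)$ entries, and $V$ is a bounded set, then
$$\mathbb E\sup_{v\in V}|Gv|\le\sup_{v\in V}|v|+D^{-1/2}\,\mathbb E\sup_{v\in V}\langle g,v\rangle. \tag{3}$$

*Moments of Gaussian chaos* (Latała, 2006). For a tensor $U$ with $k$ legs and $p\ge2$,
$$\|U(g_1,\dots,g_k)\|_{L_p}\le C\sum_{\mathcal P}p^{|\mathcal P|/2}\|U\|_{\mathcal P}, \tag{4}$$
where the sum runs over partitions into nonempty blocks.

*Sums of positive matrices* (Tropp, 2016). For independent positive semidefinite $q\times q$ random matrices $Z_l$,
$$\Big(\mathbb E\Big\|\sum_lZ_l\Big\|\Big)^{1/2}\le\Big\|\mathbb E\sum_lZ_l\Big\|^{1/2}+C\sqrt{\log(2q)}\,\Big(\mathbb E\max_l\|Z_l\|\Big)^{1/2}. \tag{5}$$

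### 4.1 Even orders

**Proof idea.** We apply (3) to one leg at a time. This leaves $\|\hat T\|$ as the leading term, together with terms in which some legs receive Gaussian vectors. Those terms are small because the links form a single cycle, so no block of legs can contain many of them.

*Proof of Proposition 2 for even $k$.* Set $p=m^{\kappa_k}=m^{(2k-1)/(k-1)}$. We first claim that
$$\|\hat T\|_{\mathcal P}\le p^{(k-|\mathcal P|)/2} \tag{6}$$
for every partition into nonempty blocks. Lemma 1(b) gives $\|T\|_{\mathcal P}\le m^{(k-|\mathcal P|)/2}$.

If $|\mathcal P|\ge2$, the links lying inside blocks form a forest on the $k$ legs with at least $|\mathcal P|$ components. There are at most $k-|\mathcal P|$ such links, so Lemma 1(a) gives $\|\hat T\|_{\mathcal P}\le m^{k-|\mathcal P|}$. If $|\mathcal P|=1$, there are $k$ such links and $\|\hat T\|_{\mathcal P}\le m^{(2k-1)/2}$. Both cases imply (6). By (4),
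$$\|\hat T(g_1,\dots,g_k)\|_{L_p}\le Cp^{k/2}. \tag{7}$$

For disjoint sets of legs $B$ and $F$, form $U_{B,F}$ from $\hat T$ by composing each leg $a\in B$ with $G_a^\top$ and inserting $g_a$ into each leg $a\in F$. Let $\phi(B,F)$ be the $L_p$ norm of $\|U_{B,F}\|$.

We first bound $\phi(\emptyset,F)$. Let $U$ be a fixed tensor with $l$ legs, attaining its norm at unit vectors $y_a$. Conditioning on the variables $\langle g_a,y_a\rangle$ and using Jensen's inequality gives
$$\|U(g_1,\dots,g_l)\|_{L_p}\ge\|U\|\prod_a\|\langle g_a,y_a\rangle\|_{L_p}\ge(c\sqrt p)^l\|U\|.$$
Apply this conditionally to $U_{\emptyset,F}$. Together with (7), it yields
$$\phi(\emptyset,F)\le Cp^{|F|/2}. \tag{8}$$

Now take $a\notin B\cup F$ and condition on $U=U_{B,F}$. Let $V$ consist of the vectors obtained from $\pm U$ by inserting unit vectors into all legs except $a$. Then
$$\|U_{B\cup\{a\},F}\|=\sup_{v\in V}|G_av|,\qquad\sup_{v\in V}|v|=\|U\|,\qquad\sup_{v\in V}\langle g_a,v\rangle=\|U_{B,F\cup\{a\}}\|.$$
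The first quantity is a $\|U\|/\sqrt D$-Lipschitz function of $\sqrt D\,G_a$. Inequality (3), Gaussian concentration and Jensen's inequality give
$$\phi(B\cup\{a\},F)\le\big(1+C\sqrt{p/D}\big)\,\phi(B,F)+D^{-1/2}\phi(B,F\cup\{a\}).$$
Iterate over all legs, and use (8) and $\phi(\emptyset,\emptyset)\le1$:
$$\phi(\{1,\dots,k\},\emptyset)\le\big(1+C\sqrt{p/D}\big)^k\sum_FD^{-|F|/2}\phi(\emptyset,F)\le1+C\sqrt{p/D}.$$
Since $p\ge m$ and $p/D\le m^{\kappa_k-\kappa}$, the proposition follows. ∎

### 4.2 Order three

**Proof idea.** Each of the three arguments is now a matrix, so (3) cannot be applied leg by leg. The links along the sides form a trace, which reduces the problem to matrices of small rank. On subspaces of small dimension, each $G_a$ splits into a contraction and a small remainder. The remainder acts like a contraction attached to the opposite end of the side. A diagonal link becomes costly only when both of its ends are moved in this way, and that requires two remainders.

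Write $\kappa=42.5+4\eta$, where $0<\eta<1/8$. Set
$$J=[m]\times[m],\qquad R=m^{19},\qquad R'=m^{21},\qquad t=m^{-3/4-\eta},\qquad\varepsilon=m^{-\eta/2}.$$
A leg is $\mathbb R^J\otimes\mathbb R^M$, so $G_a$ is a tuple $(G_{a,j})_{j\in J}$ of $D\times M$ matrices. Let $S$ be the six-leg tensor on $\mathbb R^J$ formed by $T$ and the three diagonal links. For $D\times D$ matrices $X,Y,Z$,
$$\hat T^G(X,Y,Z)=\sum_{j_1,\dots,j_6}S_{j_1\dots j_6}\operatorname{tr}\big(X\,G_{2,j_2}G_{3,j_3}^\top\,Y\,G_{4,j_4}G_{5,j_5}^\top\,Z\,G_{6,j_6}G_{1,j_1}^\top\big). \tag{9}$$

For a tuple $u=(u_j)_{j\in J}$ of $R\times R'$ matrices, define
$$\operatorname{row}(u)=\Big\|\sum_ju_ju_j^\top\Big\|^{1/2},\qquad\operatorname{col}(u)=\Big\|\sum_ju_j^\top u_j\Big\|^{1/2},\qquad\nu(u)=\max\{\operatorname{col}(u),\,t\operatorname{row}(u)\}.$$
Let $\mathsf{Row}$ and $\mathsf{Col}$ be the unit balls of the first two norms.

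**Lemma 3.** *Fix a leg $a$. For large $m$, with probability at least $1-e^{-m^{42}}$, all tuples $v$ of $R\times R'$ matrices satisfy*
$$\Big\|\sum_jv_j\otimes G_{a,j}\Big\|\le(1+\varepsilon)\,\nu(v).$$

*Proof.* Fix $v$ with $\nu(v)\le1$ and put $H=\sum_jv_j\otimes G_{a,j}$. Split $H$ into $D$ independent blocks $H_l$ of size $R\times R'M$, one for each row index $l$ of the matrices $G_{a,j}$. Then
$$H^\top H=\sum_lH_l^\top H_l,\qquad\mathbb EH^\top H=\sum_jv_j^\top v_j\otimes I_M.$$
Let $\Gamma_l$ be the $|J|\times M$ matrix whose $j$-th row is row $l$ of $G_{a,j}$. Up to a reordering of columns, $H_l$ is the block row $(v_j)_j$ multiplied by $\Gamma_l\otimes I_{R'}$. Hence $\|H_l\|\le\operatorname{row}(v)\|\Gamma_l\|$. By (3) and Gaussian concentration,
$$\mathbb E\max_l\|\Gamma_l\|^2\le C(M+|J|+\log D)/D\le Cm^{-3/2-4\eta}.$$
Since $\operatorname{col}(v)\le1$ and $\operatorname{row}(v)\le1/t$, inequality (5) gives
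$$\mathbb E\|H\|\le1+Cm^{-\eta}\sqrt{\log m}.$$

The norm $\|H\|$ is the supremum of $\sum_j\langle G_{a,j},\xi^\top v_j\xi'\rangle$ over matrices $\xi,\xi'$ of Frobenius norm one. We have $\sum_j|\xi^\top v_j\xi'|^2\le\operatorname{col}(v)^2\le1$. Thus $\|H\|$ is $D^{-1/2}$-Lipschitz in the underlying standard Gaussians. It exceeds its mean by $m^{-\eta}$ with probability at most $\exp(-m^{42.5}/2)$.

The space of tuples has dimension $|J|RR'=m^{42}$. The unit ball of $\nu$ therefore has an $m^{-\eta}$-net, in the norm $\nu$, with at most $(3m^\eta)^{m^{42}}$ points. Take a union bound over this net. Passing from the net to the ball costs a factor $(1-m^{-\eta})^{-1}$, and the resulting bound is at most $1+\varepsilon$ for large $m$. ∎

**Lemma 4.** *Let $u$ be a tuple of $R\times R'$ matrices with $\|\sum_jv_j\otimes u_j\|\le\nu(v)$ for all tuples $v$ of the same size. Then $u\in\mathsf{Row}+t\,\mathsf{Col}$.*

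*Proof.* For a tuple $w$, let $A=(\sum_jw_jw_j^\top)^{1/2}$ and $B=(\sum_jw_j^\top w_j)^{1/2}$. By trace duality, the support function of the compact convex set $\mathsf{Row}+t\,\mathsf{Col}$ at $w$ equals $\operatorname{tr}A+t\operatorname{tr}B$. It suffices to bound $\sum_j\langle w_j,u_j\rangle$ by this number.

For $\delta>0$ put $A_\delta=A+\delta I$ and $B_\delta=B+\delta I$. Define
$$\rho=A_\delta+t\sum_jw_jB_\delta^{-1}w_j^\top,\qquad\sigma=tB_\delta+\sum_jw_j^\top A_\delta^{-1}w_j,\qquad v_j=\rho^{-1/2}w_j\sigma^{-1/2}.$$
Since $\rho\succeq A_\delta$, we have $\sum_jw_j^\top\rho^{-1}w_j\preceq\sigma$. Since $\sigma\succeq tB_\delta$, we have $\sum_jw_j\sigma^{-1}w_j^\top\preceq t^{-2}\rho$. These two inequalities say that $\nu(v)\le1$. Viewing $\rho^{1/2}$ and $\sigma^{1/2}$ as vectors,
$$\sum_j\langle w_j,u_j\rangle=\Big\langle\rho^{1/2},\Big(\sum_jv_j\otimes u_j\Big)\sigma^{1/2}\Big\rangle\le\sqrt{\operatorname{tr}\rho\,\operatorname{tr}\sigma}.$$
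Both traces are at most $\operatorname{tr}A+t\operatorname{tr}B+O(\delta)$. Let $\delta\to0$. ∎

For $R\times R$ matrices $X_0,Y_0,Z_0$ of Frobenius norm at most one, and tuples $u_1,\dots,u_6$, define
$$W(u_1,\dots,u_6)=\sum_{j_1,\dots,j_6}S_{j_1\dots j_6}\operatorname{tr}\big(X_0\,u_{2,j_2}u_{3,j_3}^\top\,Y_0\,u_{4,j_4}u_{5,j_5}^\top\,Z_0\,u_{6,j_6}u_{1,j_1}^\top\big).$$

**Lemma 5.** *Let $F\subseteq\{1,\dots,6\}$. If $u_a\in\mathsf{Col}$ for $a\in F$ and $u_a\in\mathsf{Row}$ for $a\notin F$, then $|W|\le m^{3|F|/4}$.*

*Proof.* Let $\Delta(F)$ be the number of diagonals contained in $F$. We first show that if $F$ contains no side, then
$$|W|\le m^{(|F|+\Delta(F))/2}. \tag{10}$$
A side $\{a,a'\}$ contributes the bilinear forms $\xi^\top u_{a,j}u_{a',j'}^\top\xi'$ in $\xi,\xi'\in\mathbb R^R$. We factor these as a linear map on $\xi$, a linear map on $\xi'$, and one link.

- If neither end lies in $F$, use $\xi\mapsto(u_{a,j}^\top\xi)_j$ and $\xi'\mapsto(u_{a',j'}^\top\xi')_{j'}$, joined by a link of dimension $R'$. Both maps are contractions.
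- If $a\in F$ and $a'\notin F$, use $\xi\mapsto\xi$ and $\xi'\mapsto(u_{a,j}u_{a',j'}^\top\xi')_{j,j'}$, joined by a link of dimension $R$. The second map is a contraction because
$$\sum_{j,j'}|u_{a,j}u_{a',j'}^\top\xi'|^2\le\sum_{j'}|u_{a',j'}^\top\xi'|^2\le|\xi'|^2.$$

In the second case, the index $j$ of leg $a$ has moved to the block of $a'$.

Apply these contractions to the row and column indices of $X_0,Y_0,Z_0$. This gives three vectors of norm at most one. The number $W$ is the value on these vectors of $S$ tensored with three links between distinct blocks. By Lemma 1(a), $|W|\le\|S\|_{\mathcal P_F}$, where $\mathcal P_F$ is obtained from $\mathcal P_0$ by moving every leg in $F$ across its side.

Lemma 1(b) gives $\|T\|_{\mathcal P_F}\le m^{|F|/2}$. The ends of a diagonal lie in the same block of $\mathcal P_F$ only if both were moved. For example, legs 2 and 5 start in the first and third blocks, and each can move only to the second. Lemma 1(a) now proves (10).

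For general $F$, suppose that $h$ sides have both ends in $F$ and $l$ sides have exactly one, so that $|F|=2h+l$. Remove one end of each of the $h$ sides to obtain a set $F'$ with $|F'|=h+l\le3$. We can arrange that $\Delta(F')\le l/2$:

- If $l\ge2$, this holds because $\Delta(F')\le1$.
- If $l\le1$, choose all legs of $F'$ with the same parity, which is possible because each side has one odd and one even end. Diagonals join legs of opposite parity, so $\Delta(F')=0$.

Every tuple in $\mathsf{Col}$ has row norm at most $\sqrt{|J|}=m$. Divide the $h$ removed tuples by $m$ and apply (10) to $F'$:
$$|W|\le m^h\,m^{(h+l+l/2)/2}=m^{3|F|/4}.\qquad∎$$

*Proof of Proposition 2 for $k=3$.* Suppose that the event of Lemma 3 holds for all six legs. Taking a tuple $v$ with one nonzero matrix shows that $\|G_{a,j}\|\le2$ for all $a,j$. Let $X,Y,Z$ have Frobenius norm at most one.

*Reduction to small rank.* The tensor $S$ has at most $m^9$ nonzero entries, each of absolute value at most one. By (9),
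$$|\hat T^G(X,Y,Z)|\le64\,m^9\,\|X\|\,|Y|\,|Z|,$$
and the same holds with the roles of the three arguments permuted. Keeping only the $R$ largest singular values changes each matrix by at most $R^{-1/2}$ in operator norm. Doing so for all three changes (9) by at most $192\,m^{-1/2}$. Up to this error we may assume
$$X=P_1X_0P_2^\top,\qquad Y=P_3Y_0P_4^\top,\qquad Z=P_5Z_0P_6^\top,$$
where each $P_a$ is $D\times R$ with orthonormal columns.

*Splitting the Gaussian matrices.* For each side $\{a,a'\}$, choose an $M\times R'$ matrix $Q$ with orthonormal columns whose range contains the columns of $G_{a,j}^\top P_a$ for all $j$. This is possible because $|J|R=R'\le M$. Put
$$u_{a,j}=P_a^\top G_{a,j}Q,\qquad u_{a',j}=P_{a'}^\top G_{a',j}Q.$$
Then $P_a^\top G_{a,j}G_{a',j'}^\top P_{a'}=u_{a,j}u_{a',j'}^\top$, so (9) equals $W(u_1,\dots,u_6)$.

Each $u_a$ is a compression of $G_a$ and inherits the bound of Lemma 3. Lemma 4 gives $u_a\in(1+\varepsilon)(\mathsf{Row}+t\,\mathsf{Col})$. Expanding $W$ multilinearly and applying Lemma 5,
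$$|W|\le(1+\varepsilon)^6\sum_F\big(t\,m^{3/4}\big)^{|F|}=(1+\varepsilon)^6(1+m^{-\eta})^6.$$
Hence $\|\hat T^G\|_{\mathcal P_0}\le1+C\varepsilon$ outside an event of probability at most $6e^{-m^{42}}$.

*The exceptional event.* We always have $\|\hat T^G\|_{\mathcal P_0}\le\prod_a\|G_a\|$. By (3) and Gaussian concentration, each $\|G_a\|$ has $L_{2m}$ norm at most $m$ when $m$ is large. By Cauchy–Schwarz and independence, the exceptional event contributes at most $m^{6m}\sqrt6\,e^{-m^{42}/2}\le1$ to the $m$-th moment. That moment is thus at most $2(1+C\varepsilon)^m$, which proves the proposition. ∎

## 5 Worst-case complexity analysis

### 5.1 Auxiliary lemmas

Proposition 2 uses a different projection on each leg. The next round needs the same vector on every leg, since otherwise its links would not evaluate to one. The following lemma passes to a common projection while keeping the leading constant equal to one.

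**Lemma 6.** *Take an $(n,m)$-code of bias $\gamma\ge0$, and let $D\ge Kn$. Suppose that $\mathbb E\max\|\hat T^G\|_{\mathcal P_0}^2\le\beta^2$ for some $\beta>0$, where the maximum is over the $Kn$ decoders of the product code. Then*
$$\gamma(Kn,rD+1)\ge\frac{\gamma}{\big(1+C\sqrt{Kn/D}\big)\,\beta}.$$

*Proof.* Let $\Pi$ be an $rD\times m^K$ matrix with i.i.d. $\mathcal N(0,1/(rD))$ entries. Let $I=(I_1,\dots,I_r)$ be a uniformly random ordered partition of its rows into sets of size $D$. Write $G^I_a$ for $\sqrt r$ times the submatrix with rows $I_a$. For each fixed $I$, the tuple $G^I$ has the law of $G$.

For each decoder $\hat T$, define a tensor $T'$ on $\mathbb R^{rD}$ by
$$T'(\Xi)=r^{r/2}\,\mathbb E_I\,\hat T^{G^I}(\Xi_I),\qquad\Xi\in(\mathbb R^{rD})^{\otimes r},$$
where $\Xi_I$ is the restriction of $\Xi$ to $I_1\times\dots\times I_r$. The restriction of $\Pi x$ to $I_a$ is $G_a^Ix/\sqrt r$. The matrices $G^I_a$ are independent and $\mathbb E(G_a^I)^\top G_a^I$ is the identity. Therefore
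$$\mathbb E_\Pi\,T'[\Pi\hat x_s]^r=\hat T[\hat x_s]^r. \tag{11}$$

Let $\Xi$ be a product of unit vectors over the blocks of $\mathcal P_0$. Then $\Xi_I$ is also a product over these blocks. An entry of $\Xi$ with a repeated index never appears in $\Xi_I$. An entry with distinct indices appears with probability
$$\frac{D^r}{rD(rD-1)\cdots(rD-r+1)}\le r^{-r}(1+C/D).$$
Thus $\mathbb E_I|\Xi_I|^2\le r^{-r}(1+C/D)$. Cauchy–Schwarz now cancels the factor $r^{r/2}$:
$$\|T'\|_{\mathcal P_0}^2\le(1+C/D)\,\mathbb E_I\|\hat T^{G^I}\|_{\mathcal P_0}^2. \tag{12}$$

Put $\Lambda_1=\max\|T'\|_{\mathcal P_0}$ and $\Lambda_2=\max_s|\Pi\hat x_s|$. By (12), $\mathbb E\Lambda_1^2\le(1+C/D)\beta^2$. Gaussian concentration and a union bound over the $2^{Kn}$ vectors give $(\mathbb E\Lambda_2^{2r})^{1/2}\le1+C\sqrt{Kn/D}$.

For each $\Pi$, divide the decoders $T'$ by $\Lambda_1$ and the vectors $\Pi\hat x_s$ by $\Lambda_2$. Add one coordinate, ignored by the decoders, to restore unit length. This gives a $(Kn,rD+1)$-code. Hence
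$$\frac1{Kn}\sum_i\mathbb E_s\big[s_iT_i'[\Pi\hat x_s]^r\big]\le\gamma(Kn,rD+1)\,\Lambda_1\Lambda_2^r,$$
which is also true if $\Lambda_1\Lambda_2=0$. Take expectations over $\Pi$. By (11) the left side has mean $\gamma$, and Cauchy–Schwarz bounds the mean of the right side. ∎

**Lemma 7.** *Fix $k\ge3$ and $1<\alpha<\alpha_k$. For all large $d$ there are an integer $n\ge c(\log d)^\alpha$, symmetric order-$k$ tensors $T_1,\dots,T_n$ on $\mathbb R^d$ with $\|T_i\|\le1$, and unit vectors $z_s$, $s\in\{\pm1\}^n$, such that*
$$\sum_{i=1}^n\mathbb E_s\big[s_iT_i[z_s]^k\big]\ge\frac n2. \tag{13}$$

*Proof.* First let $k=3$ or let $k$ be even. Put $\kappa=K^{1/\alpha}$, so that $\kappa_k<\kappa<K$. Starting from a large constant $m_0$, define
$$m_{j+1}=r\lceil m_j^\kappa\rceil+1,\qquad n_j=K^j.$$
Then $n_j\le m_j$, $m_{j+1}\ge m_j^2$ and $\log m_j\le C\kappa^j$.

In round $j$ there are at most $Km_j$ decoders. Bounding the maximum of their $m_j$-th powers by the sum, Proposition 2 shows that Lemma 6 applies with
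$$\beta=(Km_j)^{1/m_j}\big(1+m_j^{-\eta_0}\big).$$
Hence, for some fixed $\eta_1>0$,
$$\gamma(n_{j+1},m_{j+1})\ge\big(1-m_j^{-\eta_1}\big)\,\gamma(n_j,m_j).$$
For large $m_0$ we have $\sum_jm_j^{-\eta_1}\le1/2$. Since $\gamma(1,m_0)=1$, it follows that $\gamma(n_j,m_j)\ge1/2$ for all $j$.

Choose the largest $j$ with $(k+1)m_j^2\le d$. Then $\log d\le C\kappa^j$, so $n_j=\kappa^{\alpha j}\ge c(\log d)^\alpha$. Group the legs according to $\mathcal P_0$. This gives $k$-linear forms $U_i$ of norm at most one, on spaces of dimension at most $m_j^2$, together with unit arguments $X_{s,1},\dots,X_{s,k}$ that achieve bias at least $1/2$. For odd $k\ge5$, take the forms of order $k-1$ and append a leg of dimension one, with argument $1$.

It remains to symmetrize. The direct sum of the $k$ spaces embeds in $\mathbb R^d$. Let $T_i$ be the symmetric tensor with
$$T_i[(y_1,\dots,y_k)]^k=k^{k/2}\,U_i(y_1,\dots,y_k),$$
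extended by zero on the remaining coordinates. The arithmetic–geometric mean inequality and Banach's theorem give $\|T_i\|\le1$. The vectors $z_s=(X_{s,1},\dots,X_{s,k})/\sqrt k$ satisfy (13). ∎

We use Lemma 7 through the following consequence. Let $Z_1,\dots,Z_n$ be identically distributed, with a joint law invariant under all sign changes. Then $(Z_i)$ has the law of $(s_i|Z_i|)$, with $s$ uniform and independent. Evaluating at $z_s$ and applying Hölder's inequality gives
$$\mathbb E\Big\|\sum_iZ_iT_i\Big\|\ge\frac n2\,\mathbb E|Z_1|\ge\frac n2\,\frac{(\mathbb EZ_1^2)^{3/2}}{(\mathbb EZ_1^4)^{1/2}}. \tag{14}$$

### 5.2 Main results

**Theorem 8 (Sub-sampling error).** *Fix $k\ge3$ and $1<\alpha<\alpha_k$. For all large $d$ there are an integer $n\ge c(\log d)^\alpha$ and a finite population of symmetric order-$k$ tensors on $\mathbb R^d$, with mean zero and norms at most one, with the following property. For every $b\ge1$, independent uniform samples $Y_1,\dots,Y_b$ satisfy*
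$$\mathbb E\Big\|\frac1b\sum_{l=1}^bY_l\Big\|\ge\frac14\min\Big\{1,\sqrt{\frac nb}\Big\}.$$

*Proof.* Take the population $\pm T_1,\dots,\pm T_n$ from Lemma 7. Let $Z_i$ be the number of draws of $T_i$ minus the number of draws of $-T_i$. With $\mu=b/n$, we have $\mathbb EZ_1^2=\mu$ and $\mathbb EZ_1^4\le\mu+3\mu^2$. By (14), the expected norm of the batch mean is at least
$$\frac1{2\sqrt{1+3\mu}}\ge\frac14\min\{1,\mu^{-1/2}\}.\qquad∎$$

**Corollary 9.** *Fix $k\ge3$ and $1<\alpha<\alpha_k$. The following hold for all large $d$.*

(i) *Fix $a>0$. If (2) holds for all $b,\tau$ and all i.i.d. centered symmetric order-$k$ tensors of norm at most one, then $F(d)\ge\exp(c(\log d)^\alpha)$. Here $c$ and the threshold for $d$ may also depend on $a$.*

(ii) *$\mathcal C_k(d)\ge c(\log d)^{\alpha/2}$.*

(iii) *Let $0<\tau\le1/10$. If the batch mean in Theorem 8 has norm at most $\tau$ with probability at least $9/10$, then $b\ge c(\log d)^\alpha/\tau^2$.*

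*Proof.* Let $V$ be the norm of the batch mean in Theorem 8.

(i) Integrating (2) gives $\mathbb EV^2\le(1+\log_+F(d))/(ab)$. With $b=n$, we obtain $1+\log_+F(d)\ge an/16$.

(ii) Condition on the sampled indices and average over their signs. This gives $\mathbb EV^2\le\mathcal C_k(d)^2/b$. Again take $b=n$.

(iii) Since $V\le1$, the hypothesis implies $\mathbb EV\le1/5$, so $b>n$. Changing one sample changes $V$ by at most $2/b$, so $\operatorname{Var}V\le1/b$ by the Efron–Stein inequality. Chebyshev's inequality gives
$$\tau\ge\mathbb EV-\frac2{\sqrt b}\ge\frac{\sqrt n/4-2}{\sqrt b}.\qquad∎$$

Part (i) also applies to inequalities for sampling without replacement that hold for all population sizes. Indeed, replicating the population and letting its size tend to infinity recovers independent sampling.

We now turn to optimization. An algorithm may choose components adaptively and use unlimited computation. Reading component $i$ reveals the entire function $f_i$, so the next bound covers derivative oracles of every order.

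**Theorem 10 (Worst-case complexity).** *Fix $1<\alpha<\alpha_3$. There are constants $L,c>0$ with the following property. For all large $d$ and all $0<\epsilon\le1/200$, there is a family of finite sums (1) on $\mathbb R^d$, with a common $N$, such that:*

- *every component and its first three derivatives are $L$-Lipschitz, and $f(0)-\inf f\le L$;*
- *every randomized algorithm that reads at most $c(\log d)^\alpha/\epsilon^2$ components fails, on some member of the family, to return a third-order $\epsilon$-critical point with probability at least $4/5$.*

*Proof.* Take $T_1,\dots,T_n$ from Lemma 7 with $k=3$. Let $q$ be the largest odd integer not exceeding $1/(36\epsilon^2)$, so that $q\ge1/(40\epsilon^2)$. Set $N=nq$ and $\mu=10^{-6}$.

Choose a smooth $\omega:[0,\infty)\to[0,1]$ with $\omega=1$ on $[0,1]$, $\omega=0$ on $[2,\infty)$ and $|\omega'|\le2$. Choose a smooth $\vartheta$ that equals $\mu\varrho^4$ on $[0,2]$, has derivative at least $32\mu$ on $[2,\infty)$, and is affine on $[3,\infty)$. For independent uniform signs $\xi_{il}$, with $i\le n$ and $l\le q$, define
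$$f_{il}(x)=\vartheta(|x|)+\xi_{il}\,\omega(|x|)\,T_i[x]^3.$$
The Lipschitz constants are bounded by an absolute constant, and $f(0)-\inf f\le8$. The average is
$$f(x)=\vartheta(|x|)+\omega(|x|)A[x]^3,\qquad A=\frac1N\sum_{i,l}\xi_{il}T_i.$$

*The tensor $A$ is large.* By (14), $\mathbb E\|A\|\ge1/(2\sqrt{3q})\ge1.7\epsilon$. The Efron–Stein inequality gives $\operatorname{Var}\|A\|\le1/N\le40\epsilon^2/n$. For large $d$, therefore, $\|A\|\ge\epsilon$ with probability at least $9/10$.

*Its slice at the output is small.* Fix the random seed of an algorithm that reads at most $\theta N$ components. Let $x$ be its output. Put $\varrho=|x|$ and $e=x/\varrho$, with $e=0$ if $x=0$. Write $A=A'+A''$, where $A'$ collects the components that were read.

For each $i$, the sum of the revealed signs $\xi_{il}$ is a martingale. The final second moments of these $n$ martingales add up to at most $\theta N$. Hence
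$$\mathbb E\|A'\|\le\frac{\sqrt{n\theta N}}N\le7\sqrt\theta\,\epsilon.$$
Given the transcript, the other signs are independent and uniform. Integrating the matrix Hoeffding inequality for these independent summands gives
$$\mathbb E\|A''(e,\cdot,\cdot)\|\le C\sqrt{\frac{\log d}N}\le C\epsilon\sqrt{\frac{\log d}n}.$$
Because $\alpha>1$, the ratio $(\log d)/n$ tends to zero. For a small absolute constant $\theta$ and large $d$, Markov's inequality shows that
$$\|A(e,\cdot,\cdot)\|\le\mu\epsilon/7 \tag{15}$$
with probability at least $9/10$.

*The output is not critical.* Assume $\|A\|\ge\epsilon$ and (15). If $\varrho\ge2$, the radial derivative of $f$ at $x$ is at least $32\mu>\epsilon^3$. If $100\epsilon\le\varrho\le2$, it is at least
$$4\mu\varrho^3-7\varrho^2|A[e]^3|\ge3\mu\varrho^3>\epsilon^3.$$
In both cases $\chi_1(x)>\epsilon^3$.

If $\varrho<100\epsilon$, then $\omega=1$ near $x$, and
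$$\|\nabla^2f(x)\|\le12\mu\varrho^2+6\varrho\,\|A(e,\cdot,\cdot)\|\le\epsilon^2.$$
Every unit vector is then admissible in the definition of $\chi_3$. Thus
$$\chi_3(x)=\|\nabla^3f(x)\|\ge6\|A\|-24\mu\varrho>\epsilon.$$

The algorithm therefore fails with probability at least $4/5$. Averaging over its seed gives a fixed choice of signs with at least this failure probability. Finally, $\theta N\ge c(\log d)^\alpha/\epsilon^2$. ∎

**Limitations.** These results do not refute the conjecture that $\mathcal C_k(d)$ is polylogarithmic. They show that the power of the logarithm in any such bound must exceed $1/2$. We have no matching upper bound, and the exponents have not been optimized. In particular, $\alpha_3$ is small because of the crude rank truncation in Section 4.2. Theorem 10 concerns the dependence on dimension and does not claim the optimal dependence on $\epsilon$.

## 6 Conclusion

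The matrix rate for sub-sampling does not extend to tensors of any fixed order $k\ge3$. The prefactor in the tensor Hoeffding inequality must be superpolynomial in the dimension. At fixed small accuracy, third-order critical points require asymptotically more data than second-order ones.

The example comes from projecting tensor products to a polynomially smaller dimension while keeping each factor readable by a bounded multilinear form. Any improvement of the exponent $\kappa_k$ in Proposition 2 would improve the lower bounds directly. The main remaining question is whether $\mathcal C_k(d)$ is bounded by some power of $\log d$.
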